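# The free parameter of the quadratic interpolant and the cost of badly scaled equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

McCartin's model-trust region algorithm selects its step on a parabola with one free parameter, $\beta$. We determine how $\beta$ governs the worst-case number of iterations needed to reach Newton's region of quadratic convergence. The setting is the Dennis–Schnabel radius update, applied to square nonlinear systems whose Jacobians have singular values within a ratio $K$ and whose affine covariant nonlinearity is bounded. McCartin's value of $\beta$ gives $\Theta(K^{2/3}\log K)$ iterations, and $0.99$ times that value gives $\Theta(K^{2/3})$. The latter order is optimal among all steps that pass the same acceptance test and do not increase the model. The seemingly ideal value, which in two variables makes the parabola tangent to the exact trust region curve at both ends, gives only $\Theta(K^{4/5})$. The value $\beta=0$ gives $\Theta(K)$.

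*Keywords:* Model-trust region algorithms; Nonlinear equations; Badly scaled systems; Worst-case complexity

## 1. Introduction

This paper concerns the solution of $F(x)=0$ by descent on $\|F\|$ when the equations are badly scaled. The prototype is Rosenbrock's system $F=(S(x_2-x_1^2),\,1-x_1)$ with $S$ large, whose iterates must follow a narrow curved valley.

McCartin [6] replaced the double dogleg by a parabola that leaves the current point along the steepest descent direction, with speed proportional to $\beta$, and ends at the Newton point. He regarded tangency to the exact curve at the Newton point as the ideal way to fix $\beta$. To save a linear solve he chose another value, $\beta_M$, for which the step length and the model are monotone. Many values share these properties. We ask whether the choice affects the cost of the whole iteration, and whether the higher order interpolants mentioned at the end of [6] could reduce that cost.

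Table 1 gives the answer for the class of systems defined in Section 2. Here $c\in(0,1]$ is the cosine defined in Eq. (3).

**Table 1.** Worst-case iteration counts as $K\to\infty$, with the nonlinearity bound $h\ge10$ fixed.

| Step selection | Iterations |
|---|---|
| $\beta=0$ (restricted-step Newton) | $\Theta(K)$ |
| Tangency at both ends ($n=2$) | $\Theta(K^{4/5})$ |
| $\beta=\theta c^\nu\beta_M$, with $0<\theta\le0.99$, $\nu\ge0$ | $\Theta(K^{(2+2\nu)/(3+2\nu)})$ |
| $\beta=\beta_M$ | $\Theta(K^{2/3}\log K)$ |
| Hook step or double dogleg | $\Theta(K^{2/3})$ |
| Any acceptable steps that do not increase the model | $\Omega(K^{2/3})$ |

Suppose the Jacobian has Lipschitz constant $L$ and singular values at least $\mu$. The established bound for the global phase then has order $L\|F(x_0)\|/\mu^2$; see Nesterov [7], Polyak and Tremba [8], and, for recent work in that setting, [9]. On Rosenbrock's system started at the origin this bound is of order $S$, whereas ours is of order $S^{2/3}$.

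It is well known that residual tests force short Newton steps when the Jacobian is ill conditioned. Deuflhard [4] avoids this by changing the test, and we borrow his affine covariant Lipschitz condition. Brooks [1] measured the exponent $0.660$ for a Levenberg–Marquardt iteration in a similar valley, where his heuristic model predicted $1/2$. His damping rule differs from the one studied here, but the measurement agrees with Table 1. Searches along parabolas are also studied in [5]. We know of no earlier proof of the fractional exponents in Table 1.

Sections 2 and 3 fix the algorithm and the interpolant. Section 4 proves the upper bounds, and Sections 5 and 6 prove the lower bounds.

## 2. Model-trust region algorithms

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable and put $f=\frac12\|F\|^2$. Norms are Euclidean. At the current point $x$, with Jacobian $J$, write
$$g=J^TF,\quad H=J^TJ,\quad s_N=-J^{-1}F,\quad s_{SD}=-\frac{\|g\|^2}{\|Jg\|^2}g,\quad \rho=\|F\|,\quad R=\|s_N\|.$$
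The actual, linear and predicted decreases of a step $s$ are
$$A=f(x)-f(x+s),\qquad D=-g^Ts,\qquad Q=D-\tfrac12\|Js\|^2. \tag{1}$$

Given a curve from $0$ to $s_N$ with increasing norm, the trial step for radius $\delta$ is its point of length $\min(\delta,R)$. A step is *acceptable* if $A\ge\alpha D$, where $\alpha=10^{-4}$. It is *enlargeable* if it is acceptable, differs from $s_N$, and satisfies $|A-Q|\le A/10$ or $A\ge D$.

As in [6], we use the radius update of Dennis and Schnabel [3, Section 6.4.3], here without scaling matrices or a maximal step length.

1. If the first trial is unacceptable, multiply its length by $D/(2(D-A))$, clipped to $[\frac1{10},\frac12]$. Repeat until an acceptable step is found, and take it.
2. Otherwise, while the current trial $s$ is enlargeable, try the step $s'$ with radius $2\|s\|$. If $s'$ is acceptable and $A(s')>A(s)$, it replaces $s$. If not, take $s$ and set the next radius to $\|s\|$. A current trial that is not enlargeable is taken.
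3. Unless already set, the next radius is $\|s\|/2$ if $A<0.1Q$, is $2\|s\|$ if $A\ge0.75Q$, and is $\|s\|$ otherwise.

Each iteration uses one Jacobian. It ends with an acceptable step $s$ for which at least one of the following holds:

- (a) $s$ is not enlargeable;
- (b) some step $s'$ on the curve with $\|s\|<\|s'\|\le10\|s\|$ is unacceptable;
- (c) the step $s'$ with radius $2\|s\|$ has $A(s')\le A(s)$.

Our upper bounds use nothing else about the update.

For $K\ge2$ and $h\ge1$, the class $\mathcal C(K,h)$ consists of the problems $(F,x_0)$, with constants $\mu,\omega>0$, such that for all $s$ and all $x$ with $f(x)\le f(x_0)$,

- (A1) $\mu\|s\|\le\|J(x)s\|\le K\mu\|s\|$;
- (A2) $\|J(x)^{-1}(J(x+s)-J(x))\|\le\omega\|s\|$;
- (A3) $\omega\|J(x)^{-1}F(x)\|\le h$.

The left sides of (A2) and (A3) do not change when $F$ is multiplied by a nonsingular matrix. Thus $h$ measures nonlinearity, while $K$ measures bad scaling.

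Let $N$ be the first index with $K\omega\|F(x_N)\|/\mu\le1$. From such a point, each undamped Newton step replaces this quantity by at most half its square. Table 1 gives the supremum of $N$ over the class and over initial radii. All lower bounds are attained with $n=2$.

## 3. The quadratic interpolant

With $t=1-\eta$ in the notation of [6], the interpolant is
$$\sigma(t)=t^2s_N-t(1-t)\beta g,\qquad 0\le t\le1. \tag{2}$$
Define
$$\beta_M=\frac{\sqrt2\,\rho}{\|Jg\|},\qquad c=\frac{\|g\|^2}{\rho\|Jg\|},\qquad b=\frac{\beta\|Jg\|}{\rho}. \tag{3}$$
Since $-g^Ts_N=\rho^2$, this $\beta_M$ is the value in [6, Eq. (14)], and it corresponds to $b=\sqrt2$. The number $c$ is the cosine of the angle between $F$ and $Jg$, and $c^2$ is the ratio $\gamma$ in the Cauchy–Newton inequality of [6].

For any step, put $P=D/\rho^2$ and $d=\|s\|/R$. On the parabola, also put $\tau=bt(1-t)$. We first extend the monotonicity results of [6] to other values of $\beta$.

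**Lemma 1.** *Let $0\le b\le2$. Then*
$$P=t^2+c\tau,\qquad \|J\sigma\|^2=\rho^2\big(P^2+\tau^2(1-c^2)\big),\qquad t^2\le d\le P. \tag{4}$$
*The length $\|\sigma\|$ is strictly increasing, $\|\sigma\|/t^2$ is nonincreasing, and $\|\sigma\|/(t(1-t))$ is nondecreasing. If $b\le\sqrt2$, then $Q$ is nondecreasing.*

**Proof.** With $w=Jg/\|Jg\|$ we have
$$-J\sigma=t^2F+\rho\tau w, \tag{5}$$
which gives both identities. From $\rho^2\le\|g\|R$ we get $\beta\|g\|=bc\rho^2/\|g\|\le bcR$, so $d\le P$. The bound $t^2\le d$ and the statements about the two quotients follow from $-g^Ts_N>0$.

The derivative $\sigma'$ is a convex combination of $-\beta g$ and $2s_N+\beta g$, whose inner product is $\beta\rho^2(2-bc)\ge0$. Hence $\sigma^T\sigma'\ge0$, and the nonconstant polynomial $\|\sigma\|^2$ is strictly increasing. Finally,
$$\frac{dQ}{dt}=\rho^2(1-t)\big[2t(1+t)+bc(1-t-4t^2)-b^2t(1-2t)\big],$$
and the bracket is at least $t[(1-t)(2-b^2)+t(2-b)^2]$. □

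For fixed $b>\sqrt2$ and small $c$, the bracket takes negative values. So $\beta_M$ is the largest constant multiple of itself for which the model is always monotone.

We study four rules, each with an exponent $p$:

- (R1) $\beta=0$, with $p=1$.
- (R2) $\beta=\theta c^\nu\beta_M$, where $0<\theta<\sqrt{1-\alpha}$ and $\nu\ge0$ are fixed, with $p=(2+2\nu)/(3+2\nu)$.
- (R3) $n=2$ and $\beta=2/\operatorname{tr}H$, with $p=4/5$.
- (R4) $\beta=\beta_M$, with $p=2/3$.

Rule (R3) gives tangency at the Newton point. Indeed, by the Cayley–Hamilton theorem, $\sigma'(1)=(2I-\beta H)s_N=\beta\det(H)H^{-1}s_N$, which is the direction of the exact curve there. This rule has $b\le2c$, because $\operatorname{tr}H\ge\|Jg\|^2/\|g\|^2$.

Put $\zeta=1-\frac12b^2(1-c^2)$. Under (R1)–(R4) we have, respectively, $\zeta=1$, $\zeta\ge1-\theta^2$, $\zeta\ge\frac12$ and $\zeta=c^2$. In all cases $0\le\zeta\le1$.

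## 4. Mathematical properties

Rescaling $x$ by $\omega$ and $F$ by $\omega/\mu$ changes neither the algorithm nor $K$ and $h$. In this section we therefore take $\mu=\omega=1$. Constants depend at most on $\theta$ and $\nu$. Define
$$\Gamma=\frac{KR^2}{\rho},\qquad Z=1+R+\Gamma^p,\qquad \hat c=\frac{\|g\|}{K\rho}\le c.$$
Rules (R2)–(R4) satisfy
$$bc=\beta\|g\|^2/\rho^2\ge\theta\hat c^{\,1+\nu}, \tag{6}$$
where $(\theta,\nu)=(1,1)$ for (R3), since $\operatorname{tr}H\le2K^2$, and $(\theta,\nu)=(1,0)$ for (R4).

Let $e=F(x+s)-F-Js$. By (A2) and (A1), $\|J^{-1}e\|\le\frac12\|s\|^2$ and $\|e\|\le\frac12\rho\Gamma d^2$. Since $Q-A=g^TJ^{-1}e+(Js)^Te+\frac12\|e\|^2$, we obtain
$$|A-Q|\le\tfrac12\|g\|\|s\|^2+\tfrac12\rho\Gamma d^2\|Js\|+\tfrac18\rho^2\Gamma^2d^4. \tag{7}$$
The first term is where the choice of $\beta$ determines the exponent.

**Lemma 2.** *Let $q(t)=bct+\zeta t^2$. Under any of (R1)–(R4), if $s=\sigma(t)$ has $Zd\le\varepsilon\le\frac14$, then*
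$$|Q/\rho^2-q|\le3tP,\qquad |Q/\rho^2-q|+|A/\rho^2-q|\le C\sqrt\varepsilon\,P. \tag{8}$$

**Proof.** We have $t\le\sqrt\varepsilon\le\frac12$ and $P\le2t\le1$. By Eq. (4),
$$Q/\rho^2-q=-bct^2+(1-\zeta)t^3(2-t)-\tfrac12P^2,$$
which gives the first inequality.

Eq. (4) also gives $\|Js\|^2\le3\rho^2P$. Since $d\le P$ and $\Gamma d^{3/2}\le\Gamma d^{1/p}\le\varepsilon$, the last two terms of Eq. (7) total at most $2\varepsilon\rho^2P$.

For the first term, Eq. (2) gives $\|g\|\|s\|\le\|g\|Rt^2+\rho^2P$. Therefore
$$\|g\|\|s\|^2\le\rho^2\big(\Gamma\hat c\,t^2d+RdP\big),$$
and $Rd\le\varepsilon$. Under (R1), $\Gamma\hat ct^2d\le\Gamma dP\le\varepsilon P$.

Under the other rules, put $a=1/(1+\nu)$, so that $1+a/2=1/p$. By Eq. (6), $t\hat c^{\,1+\nu}\le2P/\theta$, whence
$$\hat c\,t^2=(t\hat c^{\,1+\nu})^a(t^2)^{1-a}t^a\le CPd^{a/2}.$$
Thus $\Gamma\hat ct^2d\le CP\Gamma d^{1/p}\le C\varepsilon P$. □

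Fix a sufficiently small constant $\varepsilon>0$, and call a step *short* if $ZP\le\varepsilon$. The next lemma shows that the algorithm takes short steps only under (R4), and that each such step enlarges the gradient.

**Lemma 3.** *Under (R1)–(R3), no iteration ends with a short step. Under (R4), if an iteration ends with a short step $\sigma(t)$, then $t>100c$ and the new gradient satisfies $\|g_+\|\ge50\|g\|$.*

**Proof.** Let the iteration end with a short step $s=\sigma(t)$. Under (R4), suppose first that $t\le100c$. Every $s'=\sigma(t')$ with $\|s'\|\le10\|s\|$ differs from $s_N$ and satisfies Lemma 2 with $10\varepsilon$ in place of $\varepsilon$.

We claim that $q(t')\ge\alpha'P(t')$ for a constant $\alpha'>\alpha$. Under (R1)–(R3), this follows from $q\ge\zeta P$. Under (R4), Lemma 1 and $t'\le\frac12$ give $t'\le20t$, so
$$\frac{q(t')}{P(t')}\ge\frac{\sqrt2c}{t'+\sqrt2c}>\frac1{1500}>\alpha.$$

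By Eq. (8), both $A(s')$ and $Q(s')$ equal $\rho^2q(t')(1+O(\sqrt\varepsilon))$. All these steps are therefore acceptable and enlargeable. If $\|s'\|=2\|s\|$, Lemma 1 gives $t'\ge\sqrt2t$. Hence $q(t')\ge\sqrt2q(t)$ and $A(s')>A(s)$. Conditions (a), (b) and (c) all fail, which is a contradiction.

It remains to treat (R4) with $t>100c$. Then $d\le P\le2t^2$ and $\tau\ge1.3t$. Also $\|e\|\le\frac12\rho\sqrt d\,\Gamma d^{3/2}\le0.1\rho t$. By Eq. (5), the new residual $F_+$ satisfies
$$w^TF_+=\rho\big(c(1-t^2)-\tau\big)+w^Te\le-\rho t<-100c\rho.$$
Consequently
$$\|J^TF_+\|\ge\frac{\|Jg\|\,|w^TF_+|}{\|g\|}\ge100\|g\|.$$
By (A2), the new Jacobian is $J(I+E)$ with $\|E\|\le\|s\|\le\varepsilon\le\frac12$. Hence $\|g_+\|=\|(I+E)^TJ^TF_+\|\ge50\|g\|$. □

For comparison, we treat the two standard curves of [3]. The hook step maximizes $Q$ in the trust region. The double dogleg is the polygon through $0$, $s_{SD}$, $(0.2+0.8c^2)s_N$ and $s_N$. Both the norm and $Q$ increase along it [3, Section 6.4.2].

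**Lemma 4.** *For the hook step and the double dogleg, with $p=2/3$, no iteration ends with a short step.*

**Proof.** Write $Q_\delta$ and $D_\delta$ for the values at radius $\delta$. On both curves,
$$\|Js\|^2\le D\le 2Q,\qquad d\le2P,\qquad D_{\delta'}\le20D_\delta\quad(\delta\le\delta'\le10\delta).$$
For the hook step, these follow from $(H+\lambda I)s=-g$ with $\lambda\ge0$, from $Q\ge Q(ds_N)$, and from the concavity of $Q_\delta$ in $\delta$. For the dogleg, $\|Js\|^2\le D$ and $d\le P$ are convex conditions that hold at the vertices, and $D/\|s\|$ is nonincreasing. Both curves also give at least the decrease of the best steepest descent step in the region.

Suppose a short step of length $\delta$ is taken, and let $d,P$ refer to it. For all steps of length between $\delta$ and $10\delta$, the last two terms of Eq. (7) are $O(\varepsilon)\rho^2d$. Put $\delta_C=\|s_{SD}\|$. We show that the whole of Eq. (7) is $O(\varepsilon)(Q_{2\delta}-Q_\delta)$.

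*Case $\delta\le\delta_C/10$.* Here $Q_{2\delta}\ge1.8\|g\|\delta$ and $Q_\delta\le\|g\|\delta$. The first term of Eq. (7) is $O(\varepsilon)\|g\|\delta$, because $\delta\le2RP\le2\varepsilon$. Since $\rho^2d\le\|g\|\delta$, the claim follows.

*Case $\delta>\delta_C/10$.* Now $D_\delta\ge\|g\|\delta_C/20=c^2\rho^2/20$, so $\hat c\le\sqrt{20P}$. The first term of Eq. (7) is then $O(\rho^2\Gamma\hat cd^2)=O(\varepsilon)\rho^2d$. It suffices to prove $Q_{2\delta}-Q_\delta\ge\rho^2d/C$.

For the hook step this follows from concavity, since $Q_R=\rho^2/2$ and $Q_\delta\le\varepsilon\rho^2$. For the dogleg with $\delta_C\ge3\delta/2$, the first leg gives $Q_{3\delta/2}-Q_\delta\ge\|g\|\delta/12$. Otherwise the steps of lengths $3\delta/2$ and $2\delta$ lie on the second leg. That leg has length at most $2R$, and $Q$ is concave along it and exceeds $\rho^2/6$ at its far end. The gain between these two steps is thus at least $\frac d4(\frac16-20\varepsilon)\rho^2$.

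This proves the claim. Since $Q_{2\delta}\le40Q_\delta$ and $Q\ge D/2$, conditions (a), (b) and (c) again all fail. □

We can now count iterations.

**Theorem 1.** *Let $(F,x_0)\in\mathcal C(K,h)$, with any initial radius. Under (R1)–(R3),*
$$N\le C\big((Kh)^p+h\log(Kh)\big). \tag{9}$$
*The same bound holds with $p=2/3$ for the hook step and the double dogleg. Under (R4) it holds with $p=2/3$ and an additional factor $\log K$. The constant $C$ is independent of $n$.*

**Proof.** An acceptable step that is not short multiplies $f$ by at most $1-2\alpha\varepsilon/Z$. From (A1) and (A3),
$$R\le\min(\rho,h),\qquad \rho\le Kh,\qquad \Gamma\le\min(K\rho,\,Kh^2/\rho).$$
While $2^jh<\rho\le2^{j+1}h$, we therefore have $Z\le1+h+(2^{1-|j|}Kh)^p$. The number of steps that are not short and start in this range is at most a constant times this bound. Only $O(\log(Kh))$ such ranges meet $[1/K,Kh]$, and summing over them gives Eq. (9).

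By Lemmas 3 and 4, short steps occur only under (R4). There each of them multiplies $\|g\|/\rho$ by at least $50$. Since $1\le\|g\|/\rho\le K$, at most $\log_{50}K$ of them occur consecutively. □

## 5. The Rosenbrock example

All our lower bounds use systems of the form
$$F(x)=\big(S(x_2-\psi(x_1)),\ 1-x_1\big),\qquad S\ge1, \tag{10}$$
with $|\psi''|\le2$ everywhere, $|\psi'|\le4$ on the level set, and $\|F(x_0)\|\le1.1$. Here
$$J=\begin{pmatrix}-S\psi'&S\\-1&0\end{pmatrix},\qquad J^{-1}=\begin{pmatrix}0&-1\\1/S&-\psi'\end{pmatrix}.$$
These problems belong to $\mathcal C(18S,10)$, with $\mu=1/\sqrt{18}$ and $\omega=2$. The stopping condition implies $\|F\|<1/100$.

Rosenbrock's system, with $\psi(x_1)=x_1^2$ and $x_0=0$, is of this form, since $0\le x_1\le2$ on its level set. The following theorem allows any choice of radii.

**Theorem 2.** *Apply acceptable steps to Rosenbrock's system from the origin, and let $M$ be the first index with $\|F(x_M)\|\le\frac12$.*

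*(i) If every step has $Q\ge0$, then $M\ge\frac14\alpha^{1/3}S^{2/3}$.*

*(ii) If every step lies on a parabola (2) with $0\le b\le\phi(c)$, where $\phi$ is nondecreasing, then, with an absolute constant $C$,*
$$S\le CM\big(\lambda^{-1}+\phi(\lambda)\sqrt M\big)\qquad\text{for all }0<\lambda\le1. \tag{11}$$
*In particular, $M\ge S^p/C$ under each of (R1)–(R3). For any fixed $\phi$ with $\phi(0+)=0$, we have $M/S^{2/3}\to\infty$.*

**Proof.** Sums run over $k<M$. Let $\xi_k$ be the first component of $s_k$. Then $\sum\xi_k\ge\frac12$, and
$$F_1(x_{k+1})=F_1(x_k)+(J_ks_k)_1-S\xi_k^2.$$
Summation and the Cauchy–Schwarz inequality give
$$\frac S{4M}\le S\sum\xi_k^2\le\frac12+\sum\|J_ks_k\|. \tag{12}$$
Acceptability gives $\sum D_k\le1/(2\alpha)$.

(i) Here $\|J_ks_k\|^2\le2D_k$. The right side of Eq. (12) is therefore at most $\frac12+\sqrt{M/\alpha}\le2\sqrt{M/\alpha}$, which gives the bound.

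(ii) Since $\frac12<\rho_k\le1$, we have $\sum P_k\le2/\alpha$ and hence $\sum t_k\le\sqrt{2M/\alpha}$. Treating $c_k\ge\lambda$ and $c_k<\lambda$ separately, Eq. (5) gives
$$\|J_ks_k\|\le t_k^2+\tau_k\le P_k/\lambda+\phi(\lambda)t_k.$$
Substitution in Eq. (12) proves Eq. (11).

For (R1), take $\phi=0$ and $\lambda=1$. For (R2) and (R3), take $\phi(c)=2c^\nu$ and $\lambda=M^{-1/(2+2\nu)}$, with $\nu=1$ for (R3). For the last assertion, take $\lambda=M^{-1/4}$. □

Part (i) covers the hook step, the double dogleg, and interpolants of every degree along which the model decreases. Part (ii) shows that $\beta$ cannot become negligible relative to $\beta_M$ as $c\to0$ without losing the order $K^{2/3}$.

## 6. A terraced example

It remains to show that the logarithm under (R4) is necessary. We prescribe values at the trial points and then interpolate, as in the slow examples of [2]. The valley floor consists of flat terraces joined by small ramps. The ramps repeatedly return the iterate almost to the floor, where $\zeta=c^2$ nearly vanishes and long steps are rejected.

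**Theorem 3.** *For all large $S$ there are a smooth system (10) in $\mathcal C(18S,10)$, a starting point and an initial radius for which (R4) gives $N\ge C^{-1}S^{2/3}\log S$.*

**Proof.** Put $\ell=C_1S^{-2/3}$, where $C_1\ge1$ is an absolute constant fixed below. Asymptotic notation refers to $S\to\infty$. At every iterate we shall have $\psi'=0$ and $F=(r,v)$ with
$$S^{-1/2}\le|r|\le10\sqrt\ell,\qquad \tfrac13\le v\le1.$$
At such a point $g=(-v,Sr)$ and $Jg=(S^2r,v)$. Hence $\rho\sim R\sim v$ and $c\sim|r|/v$.

Consider a step $s=\sigma(t)$ with $t\ge S^{-1/2}$ and $\|s\|\le8\ell$. Then $t=o(1)$, and Eq. (2) gives
$$s_1\sim\|s\|\sim vt^2,\qquad \bar r:=(F+Js)_1=r-(\sqrt2+o(1))\,tv\operatorname{sgn}r. \tag{13}$$
This applies in particular to all steps with length between $\ell$ and $8\ell$. For these, put $m=\|s\|/\ell$ and $y=r^2/(2v\ell)$, and let $y_+$ be the value of $y$ at the trial point. In units of $v\ell$, and up to $o(1)$,
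$$A=y-y_++m,\qquad Q=2\sqrt{my},\qquad D=m+2\sqrt{my}. \tag{14}$$

The run consists of cycles. A cycle starts with $r=S^{-1/2}$, $v\ge\frac12$ and radius $2\ell$, and with no earlier trial point to the right of the current iterate. The first cycle starts at $(0,S^{-3/2})$, with $\psi=0$ to the left.

*The flat phase.* Keep $\psi$ constant until the algorithm first requests a trial of length $4\ell$. The system seen so far in this cycle is affine, so $0\le A=Q<D$. Every acceptable trial is enlargeable, and every backtracking factor equals $\frac12$. All trial lengths therefore lie in $2^{\mathbb Z}\ell$ and are at most $2\ell$. An iteration that ends with $s$ has also tried length $2\|s\|$, so $\|s\|\le\ell$.

An affine system satisfies (A2) with arbitrarily small $\omega$. We may thus apply Lemmas 2 and 3, which do not use (A3), with $Z\le2$. The steps are short, so each step taken has $t>100c$. For any acceptable trial, the first inequality of Eq. (8) gives
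$$(\alpha-3t)t^2\le\sqrt2ct+c^2t^2,$$
and so $t\le2c/\alpha$. By Eq. (13), each completed iteration satisfies
$$100|r|\le|r_+|\le3|r|/\alpha,\qquad \|s\|\le4r_+^2,\qquad y_+\le1+o(1).$$
Thus $|r|$ grows geometrically while remaining below $2\sqrt\ell$. The phase must end, and it advances $x_1$ by $O(\ell)$.

Since completed iterations leave a radius of at most $2\ell$, the trial of length $4\ell$ is the enlargement of an acceptable trial of length $2\ell$. For that trial, $t\le2c/\alpha$ gives $|r|\ge\alpha\sqrt\ell/3$. So $|r|$ has grown by a factor of at least $\alpha S^{1/6}/3$, and the phase contains at least $C^{-1}\log S$ iterations.

*The ramps.* At each of the next nine trials we prescribe $r_+>0$. To do so, we change the level of $\psi$ by $(\bar r-r_+)/S$ on the interval $[x_1+s_1-\ell/2,\ x_1+s_1]$. We use a rescaled copy of one fixed smooth transition, flat at both ends.

In each case the interval lies to the right of all earlier trial points, so the history is unchanged. The height is at most $20\sqrt\ell/S$. Hence $|\psi''|\le C/(S\ell^{3/2})=CC_1^{-3/2}$, with $C$ independent of $C_1$. Choose $C_1$ so that $|\psi''|\le2$. Then also $|\psi'|\le\ell$.

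At the first of these trials $m=4$ and $y\le1+o(1)$, and we set $y_+=\frac12$. By Eq. (14), $A=y+3.5$. For $0\le y\le1$ we have the strict inequalities
$$A>2\sqrt{2y},\qquad \alpha D<A<D,\qquad 0.9A>4\sqrt y=Q.$$
The trial thus improves on the one of length $2\ell$, and is acceptable but not enlargeable. It is taken, and the radius becomes $8\ell$. The other eight trials are listed in Table 2.

**Table 2.** The return to the floor, computed from Eq. (14).

| $m$ | $y$ | $y_+$ | $A$ | $Q$ | $D$ | next $m$ |
|---|---|---|---|---|---|---|
| 8 | 0.5 | 8.25 | 0.25 | 4.00 | 12.00 | 4 |
| 4 | 8.25 | 12 | 0.25 | 11.49 | 15.49 | 2 |
| 2 | 12 | 13.5 | 0.5 | 9.80 | 11.80 | 1 |
| 1 | 13.5 | 10 | 4.5 | 7.35 | 8.35 | 1 |
| 1 | 10 | 7 | 4 | 6.32 | 7.32 | 1 |
| 1 | 7 | 5 | 3 | 5.29 | 6.29 | 1 |
| 1 | 5 | 3 | 3 | 4.47 | 5.47 | 1 |
| 1 | 3 | $o(1)$ | 4 | 3.46 | 4.46 | 2 |

In every row $\alpha D<A<D$ and $|A-Q|>A/10$, so the first trial of the iteration is taken. All comparisons, including those that determine the next radius, are strict. They therefore hold for large $S$. In the last row we set $r_+=S^{-1/2}$, which restores the state in which the cycle began.

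Repeat the cycle as long as it starts with $v\ge\frac12$, and continue $\psi$ as a constant afterwards. Each cycle advances $x_1$ by $O(\ell)$, so there are at least $C^{-1}S^{2/3}$ cycles. Each contains at least $C^{-1}\log S$ iterations, and $\|F\|\ge\frac13$ throughout. □

Taking $S=K/18$ in Theorems 2 and 3, and combining them with Theorem 1, proves every entry of Table 1.

## 7. Conclusion

On the class studied here, the parameter $\beta$ determines the exponent of the iteration count. McCartin's value has the right size: larger constant multiples lose monotonicity of the model, and values that are asymptotically smaller as $c\to0$ lose the order $K^{2/3}$. Its constant lies on the boundary, which costs exactly a logarithmic factor. Reducing it by one percent removes that factor. The parabola then matches the exact hook step, and no higher order interpolant along which the model decreases has a better order under the same acceptance test.

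These results count Jacobian evaluations for the equation-solving model, and their constants depend on $\alpha$, so they do not predict the ranking at moderate $K$. They do not cover methods that rescale the equations, change the acceptance test as in [4], or use corrections that increase the model, as those of [1] may.
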